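\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\FF{\mathbb{F}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\bE{\mathbf{E}}
\newcommand\bP{\mathbf{P}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\Leb{\mathrm{Leb}}
\newcommand\Id{\mathrm{Id}}
\newcommand\HS{\mathrm{HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Degree and size govern universality for Kac matrix polynomials with light tailed densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the roots of the determinant of an $m\times m$ matrix polynomial of degree $n$ whose coefficients have i.i.d.\ real or complex entries. The entries have a density with a Gaussian upper bound, which does not vanish too fast near the origin. We prove that if $n\to\infty$, with no restriction on $m$, the empirical measure of the roots satisfies the large deviation principle of scalar Kac polynomials, at speed $(mn)^2$. If the degree is bounded, no rate function with a unique zero is common to all these densities. When the upper bound is only of the form $C\exp(-c|x|^\rho)$ with $\rho<2$, the sharp condition becomes $\log m=o(n)$. The largest root follows the opposite rule: for centered entries with the covariance of a standard Gaussian, it has a universal limit at scale $\sqrt m$ if and only if $m\to\infty$, whatever the degree. In the complex case this limit is explicit and heavy tailed.
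\end{abstract}

\section{Introduction}

Let $A_0,\dots,A_n$ be independent $m\times m$ matrices whose entries are i.i.d.\ copies of a random variable $\xi$ with a density $g$ on $\FF=\RR$ or $\CC$. Put $N=mn$ and
\[ P(z)=\sum_{k=0}^n A_kz^k,\qquad \det P(z)=\det A_n\prod_{k=1}^N(z-z_k). \]
We call the $z_k$ the roots of $P$, and we are interested in
\[ \mu_N=\frac1N\sum_{k=1}^N\delta_{z_k}\qquad\text{and}\qquad x_N=\max_k|z_k|. \]
For $m=1$, $P$ is a Kac polynomial. For $n=1$, the roots are the eigenvalues of the random matrix $-A_1^{-1}A_0$.

Butez \cite{butez17} pointed out that random polynomials and random matrices behave in opposite ways with respect to universality. For Kac polynomials, the large deviation principle for $\mu_N$, found in the Gaussian case by Zeitouni and Zelditch \cite{ZZ} and Butez \cite{butez16}, holds for a wide class of densities \cite{BZ}, whereas the law of the largest root keeps track of the coefficients \cite{butez17}. For random matrices, the extreme eigenvalues are universal and the large deviations are not \cite{BC}. In this note we explain this contrast inside a single model. Each kind of universality is governed by its own parameter, and we find exactly when each one holds.

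For $\rho\in(0,2]$, let $\cC_\rho$ be the class of densities $g$ for which there are $C,c>0$ and $r_0\in(0,1]$ with
\begin{equation}\label{hyp}
g(x)\le Ce^{-c|x|^\rho}\qquad\text{and}\qquad \int_{|x|\le r_0}g(x)^{-a}dx<\infty\quad\text{for all }a>0 .
\end{equation}
These are the hypotheses of Butez and Zeitouni \cite{BZ}. We say that $\xi$ is \emph{normalized} if $\EE\xi=0$, $\EE|\xi|^2=1$ and, when $\FF=\CC$, $\EE\xi^2=0$. Let $\beta=1$ if $\FF=\RR$ and $\beta=2$ if $\FF=\CC$.

We work in the compact space of probability measures on the Riemann sphere, with the weak topology. Let $h(z)=\frac12\log(1+|z|^2)$, let $[z,w]=|z-w|e^{-h(z)-h(w)}$ be the chordal distance, and set
\[ \cE(\mu,\nu)=-\iint\log[z,w]\,d\mu(z)d\nu(w),\qquad U^\mu(z)=h(z)+\int\log[z,w]\,d\mu(w), \]
and $M(\mu)=\max_{|z|=1}U^\mu(z)$. The rate function of scalar Kac polynomials is
\[ I(\mu)=\frac\beta2\big(\cE(\mu,\mu)+2M(\mu)\big), \]
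with the convention that $I(\mu)=\infty$ if $\FF=\RR$ and $\mu$ is not invariant under conjugation. Its only zero is the uniform measure on the unit circle.

\begin{theorem}[Main result]\label{main}
Fix $\FF$ and $\rho\in(0,2]$, and let $(m,n)$ run through any sequence of pairs of positive integers such that $N=mn\to\infty$.
\begin{enumerate}
\item Assume that
\begin{equation}\label{cond}
n\to\infty\ \text{ if }\rho=2,\qquad\qquad \frac{\log m}{n}\to0\ \text{ if }\rho<2 .
\end{equation}
Then for every density in $\cC_\rho$, the measures $\mu_N$ satisfy a large deviation principle with speed $N^2$ and rate function $I$.

\item If \eqref{cond} fails, there is no rate function with a unique zero for which the large deviation principle at speed $N^2$ holds for all the densities in $\cC_\rho$.

\item Assume that $m\to\infty$. Then for every normalized density in $\cC_\rho$, the variable $x_N/\sqrt m$ converges in distribution. The limit has unbounded support and depends only on $\FF$. In particular it does not depend on the sequence of degrees.

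\item If $m$ does not tend to infinity, there are two normalized densities in $\cC_\rho$ for which $x_N/\sqrt m$ does not converge to a common limit.
\end{enumerate}
\end{theorem}

\noindent The heart of the theorem is point (1). For $\rho=2$ the size is arbitrary: a degree as small as $\log\log m$ already produces the large deviations of scalar polynomials. For $m=1$, point (1) is the theorem of \cite{BZ} for real and complex coefficients. The proofs in \cite{ZZ,butez16,BZ} start from the joint density of the roots. For matrices with complex Gaussian entries, Krishnapur \cite{K} found the law of the roots when $n=1$ (the spherical ensemble) and for the infinite series. We know of no usable formula when $m,n\ge2$. In that range, the law of large numbers for $\mu_N$ was studied by Barbarino and Noferini \cite{BN}.

Let us describe what replaces the density. If $\mu_N$ is close to an atypical measure, then $\det P$ is exponentially small at about $N$ prescribed points $w_j$. Each matrix $P(w_j)$ then has an almost null direction $v_j$. We show, by integrating over the $v_j$ one at a time, that prescribing one direction at $w_j$ costs at least as much as prescribing the whole matrix $P(w_j)$ with probability $1/m$. This reduces the problem to $m^2$ independent scalar polynomials observed on a random set of about $n$ points. The random set must be prevented from exhausting the degree, at a cost which is uniform in $m$. This is the delicate part of Lemma \ref{key}.

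For $n=1$ and $\FF=\CC$, point (3) is known. Chafa\"i, Garc\'ia-Zelada and Xu \cite{CGX} proved it when four moments match the Gaussian ones, and Vianna \cite{V} when two moments match. Our limit function is built from the same ingredients as Vianna's, namely the hard edge singular values and an independent Gaussian array. The additions in point (3) are the arbitrary degree and the real case. Point (2) uses a few large entries, as in \cite{BC}, and point (4) adapts the Rouch\'e argument of \cite{butez17}.

\subsection*{Complex entries with large degree and large size.}
When both parameters grow, the two kinds of universality coexist and the limiting objects are explicit.

\begin{corollary}\label{coro}
Let $\FF=\CC$, let $g\in\cC_2$ be normalized, and let $m$ and $n$ tend to infinity at arbitrary rates.
\begin{enumerate}
\item The measures $\mu_N$ satisfy the large deviation principle with speed $N^2$ and rate function $I$, which is given on compactly supported measures by
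\[ I(\mu)=-\iint\log|z-w|\,d\mu(z)d\mu(w)+2\max_{|z|=1}\int\log|z-w|\,d\mu(w). \]
\item The variable $x_N/\sqrt m$ converges in distribution to $x=\max_{k\ge1}\gamma_k^{-1/2}$, where the $\gamma_k$ are independent with law $\mathrm{Gamma}(k,1)$. Moreover $\PP(x>t)\sim t^{-2}$ as $t\to\infty$.
\end{enumerate}
\end{corollary}

\noindent Indeed, by Theorem \ref{main} the limit of $x_N/\sqrt m$ is that of the spherical ensemble, which was computed in \cite{JQ}; see also \cite{CGX}.

\section{Proofs of the results}

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they do not depend on $m$ and $n$. Let $V$ be the space of polynomials of degree at most $n$ over $\FF$, with the Euclidean norm $\|\cdot\|$ of the coefficients. We view $V$ and $\CC^m$ as real Euclidean spaces, and all covariance matrices are real. A standard Gaussian vector has independent $\mathcal N(0,1)$ real coordinates.

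We need three lemmas. The first one is known; the argument goes back to Ball \cite{Ball}, see also \cite{LPP}.

\begin{lemma}\label{proj}
Let $X\in\FF^k$ have independent coordinates with densities $g_i\le L$, and let $\Pi$ be the orthogonal projection on a subspace $E$ of dimension $d$ over $\FF$. Then $\Pi X$ has a density bounded by $(eL)^d$.
\end{lemma}

\begin{proof}[Proof of the lemma]
Write $(\Id-\Pi)e_i=\sqrt{c_i}\,u_i$ with $|u_i|=1$. Then $\sum c_iu_iu_i^*$ is the identity of $E^\perp$ and $\sum(1-c_i)=d$. The geometric Brascamp--Lieb inequality \cite{Ball,Barthe} states that
\[ \int_{E^\perp}\prod_i f_i(\langle y,u_i\rangle)^{c_i}dy\le\prod_i\Big(\int_\FF f_i\Big)^{c_i}\qquad\text{for }f_i\ge0 . \]
Take $f_i(t)=g_i(x_i+\sqrt{c_i}\,t)^{1/c_i}$, and bound $g_i$ by $L$ when $c_i=0$. The density at $x\in E$ is then at most $\prod_i c_i^{-\beta c_i/2}L^{1-c_i}$. We conclude with $-c\log c\le1-c$.
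\end{proof}

Let $dv$ be the uniform probability measure on the unit sphere of $\CC^m$, and write $y\cdot v=\sum y_av_a$. If $Y$ is a Gaussian vector of $\CC^m$, we identify its covariance with the quadratic form $\Gamma(u)=\mathrm{Var}\,\mathrm{Re}(Y\cdot u)$ on $\RR^{2m}$. For a unit vector $v$, let $d(\Gamma,v)$ be the determinant of the $2\times2$ covariance of $Y\cdot v$.

\begin{lemma}\label{sphere}
Let $\Gamma,\Gamma'$ be positive definite, with eigenvalues at most $\Lambda$. Then
\begin{equation}\label{one}
\int d(\Gamma,v)^{-m/2}dv\le(\det\Gamma)^{-1/2}.
\end{equation}
Let $b\in[0,m/2]$ be an integer. Let $\lambda(\Gamma')$ be the $4b$-th largest eigenvalue of $\Gamma'$ if $b\ge1$, and the smallest one if $b=0$. Let $p\in[0,1]$, with $pm\le b$ if $b\ge1$. Then
\begin{equation}\label{two}
\int d(\Gamma,v)^{-(1-p)m/2}\,d(\Gamma',v)^{-pm/2}dv\le e^m\Big(\frac{\Lambda}{\lambda(\Gamma')}\Big)^{pm}(\det\Gamma)^{-1/2}.
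\end{equation}
\end{lemma}

\begin{proof}[Proof of the lemma]
If $f\ge0$ is homogeneous of degree $-k$ on $\RR^k$ and $T$ is invertible, the spherical mean of $f\circ T$ is $|\det T|^{-1}$ times that of $f$. In particular, for a positive definite form $Q$ on $\RR^k$,
\begin{equation}\label{mean}
\text{the spherical mean of } Q^{-k/2}\text{ is }(\det Q)^{-1/2}.
\end{equation}
The case $k=2$ and Jensen's inequality give, for $a\ge1$,
\[ d(\Gamma,v)^{-a/2}=\Big(\frac1{2\pi}\int_0^{2\pi}\Gamma(e^{i\alpha}v)^{-1}d\alpha\Big)^a\le\frac1{2\pi}\int_0^{2\pi}\Gamma(e^{i\alpha}v)^{-a}d\alpha . \]
Taking $a=m$ and using \eqref{mean} with $k=2m$ proves \eqref{one}. If $b=0$, \eqref{two} follows since $d(\Gamma',v)\ge\lambda(\Gamma')^2$ and $d(\Gamma,v)\le\Lambda^2$.

Let $b\ge1$ and $p=b/m$. We use the last display for $\Gamma$ with $a=m-b$ and for $\Gamma'$ with $a=b$. The left side of \eqref{two} is then at most an average over $\alpha$ of
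\[ \int\Gamma(v)^{-(m-b)}\Gamma'(e^{i\alpha}v)^{-b}dv=(\det\Gamma)^{-1/2}\int\Gamma'(e^{i\alpha}\Gamma^{-1/2}v)^{-b}dv . \]
The form in the last integral is at least $\lambda(\Gamma')\Lambda^{-1}|\Pi v|^2$, where $\Pi$ is a real orthogonal projection of rank $4b$. The variable $|\Pi v|^2$ has law $\mathrm{Beta}(2b,m-2b)$, so
\[ \int|\Pi v|^{-2b}dv=\prod_{i=1}^b\frac{m-i}{2b-i}\le(m/b)^b\le e^m . \]
This proves \eqref{two} for $p=b/m$. H\"older's inequality between this case and \eqref{one} gives the smaller values of $p$.
\end{proof}

We now set up the main estimate. Assume that $n\to\infty$, with $m$ arbitrary. Fix $\theta\in(0,1)$ and a probability measure $\nu$ on $\CC$ with a continuous compactly supported density, invariant under conjugation if $\FF=\RR$. Put
\[ L(\nu)=\iint\log|z-w|\,d\nu(z)d\nu(w),\qquad J=\lfloor\theta\beta N/2\rfloor . \]
Given points $w_1,\dots,w_J$ and $S\subset\{1,\dots,J\}$, let $\widehat S=\{w_s:s\in S\}$ if $\FF=\CC$, and $\widehat S=\{w_s,\bar w_s:s\in S\}$ if $\FF=\RR$. The elements of these sets are called nodes. We choose the points so that the $2J/\beta$ nodes stay in a fixed disk, are at mutual distance at least $c/\sqrt N$, and have an empirical measure which converges to $\nu$. To do so, cut the plane into squares of side $N^{-1/4}$ and pick in each square the right number of points from a lattice of small enough mesh $c/\sqrt N$.

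A disk of radius $r$ centered at a node contains at most $\max(1,Cr^2N)$ nodes. Hence, summing over ordered pairs of nodes,
\begin{equation}\label{nodes}
\sum_{z\ne z'}\log^2|z-z'|=O(N^2),\qquad \sum_{z\ne z'}\log|z-z'|=\theta^2N^2L(\nu)+o(N^2).
\end{equation}
If $\FF=\RR$, at most $CrN$ nodes are within distance $r$ of the real axis, so that $\sum_j\big|\log|w_j-\bar w_j|\big|=O(N)$.

Let $\delta=e^{-nN}$. Let $F\in V^m$ and $\zeta_1,\dots,\zeta_J\in\CC^m$ be independent standard Gaussian vectors, and put $Y_j=F(w_j)+\delta\zeta_j$. For unit vectors $v_1,\dots,v_j$ and $S\subset\{j+1,\dots,J\}$, define
\[ D_j(S)=\det\mathrm{Cov}\big((Y_i\cdot v_i)_{i\le j},\,(Y_s)_{s\in S}\big)>0 . \]

\begin{lemma}\label{key}
In this setting,
\[ \int D_J(\emptyset)^{-m/2}\,dv_1\cdots dv_J\le\exp\Big(-\frac\beta2\theta^2N^2L(\nu)+o(N^2)\Big). \]
\end{lemma}

\begin{proof}[Proof of the lemma]
Let $\theta'=(1+\theta)/2$ and $b=\lfloor(1-\theta')m/16\rfloor$.

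\medskip\noindent\emph{Step 1: a random set.}
We build random sets $\emptyset=S_J\subset S_{J-1}\subset\dots\subset S_0$ which do not depend on the $v_j$. We write $\bP$ and $\bE$ for their law and expectation. The chain is said to be \emph{frozen at time $j$} if
\begin{equation}\label{barrier}
i+m|S_i|>\theta'\beta N/2
\end{equation}
for some $i\ge j$. Let $p_j$ be the probability of this event. At time $j\ge1$ we toss an independent coin with success probability
\[ q_j=\frac1{m(1-p_j)} . \]
We set $S_{j-1}=S_j\cup\{j\}$ if the coin succeeds and the chain is not frozen at time $j$. Otherwise $S_{j-1}=S_j$.

We claim that, for large $n$, the construction is well defined and $p_j\le e^{-cn}$ for all $j$. If $m=1$, then $i+|S_i|=J$ and $p_j=0$. Let $m\ge2$ and $\gamma=(\theta'-\theta)/16$. Suppose that $q_i\le(1+\gamma)/m$ for $i>j$. Let $K_i$ be the number of successes among the coins $i+1,\dots,J$. As $i$ decreases from $J$ to $j$, the process
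\[ \exp\big(\gamma K_i-\gamma(1+4\gamma)(J-i)/m\big) \]
is a supermartingale started at $1$. Inequality \eqref{barrier} forces $K_i>(J-i)/m+8\gamma n$. Since $J/m\le n$, the supermartingale then exceeds $e^{4\gamma^2n}$. The maximal inequality gives $p_j\le e^{-4\gamma^2n}$, hence $q_j\le(1+\gamma)/m$ for large $n$. The claim follows by induction.

\medskip\noindent\emph{Step 2: integration of one vector at a time.}
Let $\Gamma_j(S)$ be the conditional covariance of $Y_j$ given $(Y_i\cdot v_i)_{i<j}$ and $(Y_s)_{s\in S}$. It depends only on $S$ and $v_1,\dots,v_{j-1}$. Its eigenvalues lie between $\delta^2$ and $\Lambda=e^{Cn}$. The Schur complement formula gives
\begin{equation}\label{schur}
D_j(S)=D_{j-1}(S)\,d(\Gamma_j(S),v_j),\qquad D_{j-1}(S\cup\{j\})=D_{j-1}(S)\det\Gamma_j(S).
\end{equation}
Put $\Psi_j=\exp(-\frac m2\bE\log D_j(S_j))$, so that $\Psi_J=D_J(\emptyset)^{-m/2}$. Let $S$ have the law of $S_j$ given that the chain is not frozen at time $j$. Let $S'$ be independent of $S$, with the law of $S_j$ given that it is frozen; we omit $S'$ if $p_j=0$. Since $q_j(1-p_j)=1/m$, \eqref{schur} gives
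\[ \frac{\Psi_j}{\Psi_{j-1}}=\exp\bE\log\Big[d(\Gamma_j(S),v_j)^{-(1-p_j)m/2}\,d(\Gamma_j(S'),v_j)^{-p_jm/2}\,(\det\Gamma_j(S))^{1/2}\Big]. \]
If $b\ge1$, then $b\ge(1-\theta')m/32\ge p_jm$ for large $n$. H\"older's inequality, in the form $\int\exp(\bE\log f)\le\exp(\bE\log\int f)$, and Lemma \ref{sphere} yield
\[ \int\Psi_j\,dv_j\le e^{m+R_j}\Psi_{j-1},\qquad R_j=m\,\bE\Big[\mathbf 1_{\{\text{frozen at time }j\}}\log\frac{\Lambda}{\lambda(\Gamma_j(S_j))}\Big]. \]
The quantity $R_j$ depends only on $v_1,\dots,v_{j-1}$. Integrating successively in $v_J,\dots,v_1$, we obtain
\begin{equation}\label{iter}
\int\Psi_J\,e^{-\sum_jR_j}\,dv_1\cdots dv_J\le e^{mJ}\Psi_0 .
\end{equation}
Note that $mJ\le N^2/n=o(N^2)$.

\medskip\noindent\emph{Step 3: the cost of freezing.}
We show that $\sum_jR_j=o(N^2)$, uniformly in $v_1,\dots,v_J$. Fix these vectors and a trajectory which freezes. Let $j_0$ be the largest $i$ satisfying \eqref{barrier}. Then $S_j=S_{j_0}$ for $j\le j_0$, and $j_0+m|S_{j_0}|\le\theta'\beta N/2+m$. Put $\lambda_j=\lambda(\Gamma_j(S_{j_0}))$. It is enough to prove that
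\begin{equation}\label{cost}
\sum_{1\le j\le j_0}\log(\Lambda/\lambda_j)\le Cn^2N,
\end{equation}
because then $\sum_jR_j\le Cme^{-cn}n^2N=Cne^{-cn}N^2$. Each term of \eqref{cost} is at most $\log(\Lambda/\delta^2)\le CnN$. If $b=0$, then $m\le C$ and there are at most $Cn$ terms, so \eqref{cost} holds.

Let $b\ge1$, and consider the real vector space
\[ E=\{f\in V^m:\ f(w_i)\cdot v_i=0\text{ for }i\le j_0,\ \ f(w_s)=0\text{ for }s\in S_{j_0}\}. \]
For large $n$,
\[ \dim E\ge\beta m(n+1)-\theta'\beta N-2m\ge(1-\theta')N/2\ge4b(n+1). \]
The orthogonal projection $F_E$ of $F$ on $E$ is independent of $F-F_E$ and of the $\zeta_i$. For $j\le j_0$, the conditioning variables in $\Gamma_j(S_{j_0})$ are functions of $F-F_E$ and of the $\zeta_i$. Therefore $\Gamma_j(S_{j_0})\ge\mathrm{Cov}(F_E(w_j))$. By the min-max principle, $|f(w_j)|^2\le\lambda_j\|f\|^2$ on a subspace of $E$ of codimension less than $4b$.

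Take any $k>n$ indices $j\le j_0$. Among the corresponding points, we can select greedily $n+1$ points at mutual distance at least $r=c\sqrt{k/(nN)}$. Indeed, $n$ disks of radius $r$ centered at nodes cover at most $n\max(1,Cr^2N)<k$ nodes if $c$ is small. By the dimension count, some $f\ne0$ satisfies $|f(w_j)|^2\le\lambda_j\|f\|^2$ at all the selected points. On the other hand, Lagrange interpolation at these points gives $\|f\|\le(C/r)^n\max|f(w_j)|$. So one of the $k$ indices has $\lambda_j\ge(r/C)^{2n}$.

It follows that, for $k>n$, the $k$-th largest term of \eqref{cost} is at most $Cn\log(CnN/k)$. The sum of these bounds over $k\le N$ is $O(nN\log n)$. The $n$ largest terms contribute at most $Cn^2N$. This proves \eqref{cost}.

\medskip\noindent\emph{Step 4: the scalar term.}
We always have $m|S_0|\le\theta'\beta N/2+m$, so $|\widehat S_0|\le\theta'n+2\le n+1$. Let $W=(z^k)_{z\in\widehat S_0,\,0\le k\le n}$. For a standard Gaussian $f\in V$, the covariance of $(f(w_s))_{s\in S_0}$ has determinant $\det(WW^*)^2$ if $\FF=\CC$, and $4^{-|S_0|}\det(WW^*)$ if $\FF=\RR$. By the Cauchy--Binet formula, $\det(WW^*)$ is at least the squared modulus of the Vandermonde determinant of $\widehat S_0$. The $m$ coordinates of $(Y_s)_{s\in S_0}$ are independent, and the noise only increases the covariance. Hence
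\[ \frac m2\log D_0(S_0)\ge\frac{\beta m^2}2\sum_{z\ne z'\in\widehat S_0}\log|z-z'|-Cm^2n . \]
For $i\ne i'$, put $a_{ii'}=m^2\bP(i,i'\in S_0)$. By Step 1, $a_{ii'}\le m^2q_iq_{i'}\le1+o(1)$ uniformly. With probability tending to one, the chain never freezes and $|S_0|=(1+o(1))J/m$. So the average of the $a_{ii'}$ tends to $1$, and consequently the average of $(a_{ii'}-1)^2$ tends to $0$. In the real case, the pairs $z'=\bar z$ contribute $O(mN)$ to the expectation of the last display. The Cauchy--Schwarz inequality and \eqref{nodes} now give
\[ -\log\Psi_0\ge\frac\beta2\theta^2N^2L(\nu)-o(N^2). \]
Together with \eqref{iter} and Step 3, this proves the lemma.
\end{proof}

We collect some facts on potentials. The map $M$ is continuous \cite{ZZ,butez16}. For $\tau>0$, define $U^\mu_\tau$ by replacing $[z,w]$ with $\max([z,w],\tau)$ in $U^\mu$. The function $U_\tau^\mu$ is continuous and decreases to $U^\mu$ as $\tau\downarrow0$. Given $\mu$, $\tau$ and $\varepsilon>0$, there is an open neighborhood $\mathcal W$ of $\mu$ such that
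\begin{equation}\label{nbhd}
U^{\mu'}\le U^\mu_\tau+\varepsilon\ \text{ on }\CC\qquad\text{and}\qquad|M(\mu')-M(\mu)|\le\varepsilon\qquad\text{for all }\mu'\in\mathcal W .
\end{equation}
If $f$ is a polynomial of degree $d$ and $\mu_f$ is the empirical measure of its zeros, then
\begin{equation}\label{logf}
\log|f(z)|=d\big(U^{\mu_f}(z)-M(\mu_f)\big)+\log\max_{|w|=1}|f(w)| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Proof of 1, upper bound for Gaussian entries.}
Condition \eqref{cond} implies $n\to\infty$ in both cases. Let the entries be standard Gaussian. By compactness, it suffices to prove that for every $\mu$,
\begin{equation}\label{local}
\inf_{\mathcal W\ni\mu}\limsup\frac1{N^2}\log\PP(\mu_N\in\mathcal W)\le-I(\mu).
\end{equation}
If $\FF=\RR$, we may assume that $\mu$ is invariant under conjugation, since such measures form a closed set which contains $\mu_N$. Take $\mathcal W$ as in \eqref{nbhd}, and $\theta,\nu,w_j,\delta$ as in Lemma \ref{key}. Put $\varphi=U_\tau^\mu-M(\mu)+3\varepsilon$ and
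\[ \mathcal A=\Big\{\mu_N\in\mathcal W,\ \sum_k\|A_k\|_\HS^2\le m^2n^3\Big\}. \]
The second condition fails with probability at most $e^{-cnN^2}$, which is negligible. On $\mathcal A$, the arithmetic-geometric mean inequality gives $|\det P|\le(2mn^4)^{m/2}$ on the unit circle. So by \eqref{logf}, for large $n$, we have $|\det P(w_j)|\le m^{m/2}e^{N\varphi(w_j)}$ for all $j$.

Let $G_1,\dots,G_J$ be independent standard complex Gaussian matrices, independent of $P$, and set $H_j=(P(w_j)+\delta G_j)/\sqrt m$. With probability at least $1/2$, $\|G_j\|\le\sqrt m\,e^N$ for all $j$. Suppose that this event and $\mathcal A$ occur. The singular values $\sigma_i$ of $P(w_j)/\sqrt m$ have mean square at most $e^{Cn}$, so $\prod_i(1+\sigma_i)\le e^{CN}$ and $\|H_j\|\le1/\delta$. With $\delta'=\delta(1+e^N)$,
\[ \det(H_j^*H_j+\delta^2)^{1/2}\le\prod_i(\sigma_i+\delta')\le\prod_i\sigma_i+\delta'\prod_i(1+\sigma_i)\le2e^{N\varphi(w_j)} . \]
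Let $\chi(y)=\mathbf 1_{|y|\le1/\delta}\,(|y|^2+\delta^2)^{-m}$ for $y\in\CC^m$. By \eqref{mean},
\[ \int\chi(H_jv)\,dv=\det(H_j^*H_j+\delta^2)^{-1}\ge\tfrac14e^{-2N\varphi(w_j)} . \]
Markov's inequality then gives
\[ \PP(\mathcal A)\le2\cdot4^Je^{2N\sum_j\varphi(w_j)}\int\EE\prod_{j=1}^J\chi(H_jv_j)\,dv_1\cdots dv_J . \]
For fixed $v_1,\dots,v_J$, the vector $(H_jv_j)_j$ consists of $m$ independent copies of $(Y_j\cdot v_j)_j/\sqrt m$, one for each row. Its density is at most $(m/2\pi)^{mJ}D_J(\emptyset)^{-m/2}$. Moreover
\[ \Big(\frac m{2\pi}\Big)^m\int_{\CC^m}\chi\le\Big(\frac m{2\pi}\Big)^m\frac{2\pi^m}{(m-1)!}(1+2nN)\le2me^m(1+2nN)=e^{o(N)} . \]
Lemma \ref{key} therefore yields
\[ \limsup\frac1{N^2}\log\PP(\mathcal A)\le\beta\theta\int\varphi\,d\nu-\frac\beta2\theta^2L(\nu). \]
Let $\varepsilon,\tau\to0$ and $\theta\to1$. Since $L(\nu)-2\int U^\mu d\nu=2\cE(\mu,\nu)-\cE(\nu,\nu)$, the left side of \eqref{local} is at most
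\[ -\frac\beta2\big(2\cE(\mu,\nu)-\cE(\nu,\nu)+2M(\mu)\big). \]
By truncation near infinity and dominated convergence, this remains true for $\nu=\nu_t$, the image of $\mu$ under the heat semigroup of the sphere at time $t>0$. The kernel $-\log[z,w]$ has nonnegative coefficients in spherical harmonics, so $\cE(\nu_t,\nu_t)\le\cE(\mu,\nu_t)$. By lower semicontinuity, $\liminf_{t\to0}\cE(\mu,\nu_t)\ge\cE(\mu,\mu)$. This proves \eqref{local}.

\paragraph{Proof of 1, upper bound for general entries.}
The roots do not change when $P$ is multiplied by a constant, so the previous bound holds for Gaussian entries of any variance. If $\rho=2$, then $g$ is at most a constant times a Gaussian density. Probabilities are thus at most $C^{m^2(n+1)}=e^{o(N^2)}$ times the Gaussian ones.

If $\rho<2$, let $R=e^{\varepsilon n}$. Some entry exceeds $R$ in modulus with probability at most $Cm^2ne^{-cR^\rho}$. This is negligible, because $\log m=o(n)$ gives $R^\rho/N^2\to\infty$. On $\{|x|\le R\}$, the density $g$ is at most $CR^\beta$ times the Gaussian density of variance $R^2$. The comparison costs a factor $e^{(\beta\varepsilon+o(1))N^2}$, and we let $\varepsilon\to0$.

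\paragraph{Proof of 1, lower bound.}
We use the scalar theorem of \cite{ZZ,butez16}: for a standard Gaussian $f\in V$, the measures $\mu_f$ satisfy the large deviation principle with speed $n^2$ and rate function $I$.

Let $\sigma$ be the uniform probability measure on the sphere. By rotation invariance, $\int U^{\mu'}d\sigma=0$ for every $\mu'$. Fix $\mu$ with $I(\mu)<\infty$ and a neighborhood $\mathcal O$ of $\mu$. Since $\Delta U^{\mu'}=2\pi\mu'$ on $\CC$, there is $\varepsilon>0$ such that $\|U^{\mu'}-U^\mu\|_{L^1(\sigma)}\le32\varepsilon$ implies $\mu'\in\mathcal O$. Choose $\tau$ with $\int U_\tau^\mu d\sigma\le\varepsilon$, take $\mathcal W$ as in \eqref{nbhd}, and set
\[ \Omega=\{f\in V:\ \|f\|\le r_0,\ \mu_f\in\mathcal W\}. \]
The direction of a Gaussian vector is uniform, and the ball of radius $r_0$ has volume $e^{O(n\log n)}$. The scalar theorem thus gives $\Leb(\Omega)\ge\exp(-n^2I(\mu)-o(n^2))$.

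Suppose for a moment that the $m^2$ polynomial entries of $P$ are independent and uniform on $\Omega$. We claim that $\mu_N\in\mathcal O$ with probability at least $1/2$ for large $n$. Let $u=N^{-1}\log(m^{-m/2}|\det P|)$. By \eqref{nbhd}, \eqref{logf} and Hadamard's inequality,
\[ u\le\varphi:=U_\tau^\mu-M(\mu)+3\varepsilon . \]
For a bound in the other direction, write $P_{ab}=t_{ab}Q_{ab}$ with $t_{ab}=\|P_{ab}\|$. The $t_{ab}$ are independent of the $Q_{ab}$ and have a density bounded by $Cn$. Fix $z$, and let $\ell_k$ be the expected logarithm of the modulus of a $k\times k$ minor of $P(z)$, with $\ell_0=0$. Expanding along row $k$, the leading minor equals $\sum_{b\le k}t_{kb}\alpha_b$, where $\alpha_b$ is $Q_{kb}(z)$ times a cofactor. The vector $\alpha$ is independent of $(t_{kb})_b$, and its real or imaginary part has norm at least $|\alpha|/\sqrt2$. A real variable $X$ with density at most $L$ satisfies $\EE\log|X|\ge-\log(2eL)$. Lemma \ref{proj} and the arithmetic-geometric mean inequality give
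\[ \ell_k\ge\EE\log|\alpha|-\log(Cn)\ge\tfrac12\log k+\ell_{k-1}+\EE\log|Q_{11}(z)|-\log(Cn). \]
By \eqref{logf}, $\int\log|Q_{11}|\,d\sigma\ge-n(M(\mu)+\varepsilon)$. Summing over $k$ and using $m!\ge(m/e)^m$, we get $\EE\int u\,d\sigma\ge-M(\mu)-2\varepsilon$ for large $n$.

Hence $\EE\|\varphi-u\|_{L^1(\sigma)}\le6\varepsilon$. With probability at least $1/2$ this norm is at most $12\varepsilon$, and then $\|u-U^\mu+M(\mu)\|_{L^1(\sigma)}\le16\varepsilon$. Since $u-U^{\mu_N}$ is constant, subtracting the means gives $\|U^{\mu_N}-U^\mu\|_{L^1(\sigma)}\le32\varepsilon$. The claim is proved.

So the set $\mathcal B$ of those $P\in\Omega^{m\times m}$ with $\mu_N\in\mathcal O$ has Lebesgue measure at least $\frac12\Leb(\Omega)^{m^2}\ge\exp(-N^2I(\mu)-o(N^2))$. We return to entries with density $g$. For every $a>0$, H\"older's inequality gives
\[ \PP(P\in\mathcal B)\ge\Leb(\mathcal B)^{1+1/a}\Big(\int_{|x|\le r_0}g^{-a}\Big)^{-m^2(n+1)/a}. \]
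By \eqref{hyp}, the last factor is $e^{o(N^2)}$. Letting $a\to\infty$ gives the lower bound.

\paragraph{Proof of 2.}
Along a subsequence, $m\to\infty$ and either $\rho=2$ and $n$ is constant, or $\rho<2$ and $n\le C\log m$. Let $X$ have a density proportional to $e^{-|x|^\rho}$. For $\eta\in(0,1/2)$ and $s\ge1$, let $\xi$ be a standard Gaussian with probability $1-\eta$, and $sX$ with probability $\eta$. Its density is in $\cC_\rho$.

Let $r<1$ and $t=C(n+1)r^{-n}\sqrt m$, with $C$ large. Consider the event on which:
\begin{itemize}
\item the diagonal entries of $A_n$ come from the second component and exceed $t$ in modulus;
\item all the other entries come from the Gaussian component;
\item the matrices $A_0,\dots,A_{n-1}$ and the off-diagonal part of $A_n$ have norm at most $C\sqrt m$.
\end{itemize}
On this event $z^{-n}P(z)$ is invertible for $|z|\ge r$. So $\mu_N$ lies in the compact set $\mathcal K$ of measures supported in $\{|z|\le r\}$, and
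\[ \log\PP(\mu_N\in\mathcal K)\ge-4\eta N^2+m\log(c\eta)-m(t/s+1)^\rho-1 . \]
If $\rho=2$, take $r=1/2$. If $\rho<2$, take $r$ so close to $1$ that $t^\rho=o(m)$. In both cases the right side is at least $-(4\eta+C/s^2+o(1))N^2$, with $C$ and $r$ independent of $\eta$ and $s$.

A rate function common to all of $\cC_\rho$ thus has infimum $0$ on $\mathcal K$, and so it vanishes somewhere in $\mathcal K$. Since $z^nP(1/z)$ has the same law as $P$, it also vanishes at a measure supported in $\{|z|\ge1/r\}\cup\{\infty\}$. It has at least two zeros.

\paragraph{Proof of 3.}
By the same symmetry, $x_N$ has the law of $1/\min_k|z_k|$. Put $B=A_0^{-1}/\sqrt m$ and
\[ \phi(w)=\frac{\det P(w/\sqrt m)}{\det A_0}=\det(\Id+BZ(w)),\qquad Z(w)=\sum_{k=1}^nw^km^{(1-k)/2}A_k . \]
By Hurwitz's theorem, the smallest modulus of a zero, with values in $(0,\infty]$, is a continuous function on the entire functions equal to $1$ at the origin. So the convergence in (3) follows if $\phi$ converges in distribution, locally uniformly, to a limit depending only on $\FF$.

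Let $s_1\ge s_2\ge\dots$ be the singular values of $B$, and let $T_K=\sum_{j>K}s_j^2$. We use three facts.

(a) For fixed $K$, the vector $(s_1,\dots,s_K)$ converges in distribution in $(0,\infty)^K$, and the limit depends only on $\FF$. This is the hard edge universality theorem of Tao and Vu \cite[Section 6]{TV}, valid for normalized entries with enough finite moments. See \cite{RR} for the Gaussian limit.

(b) For $K\ge2$, $\EE T_K\le C/K$. To see this, delete $K$ columns of $A_0$. By interlacing, $mT_K$ is at most the sum of the inverse squares of the singular values of the remaining matrix. This sum equals $\sum_\ell d_\ell^{-2}$, where $d_\ell$ is the distance from column $\ell$ to the span of the other remaining columns. That span has codimension $K+1$. Lemma \ref{proj} gives $\PP(d_\ell\le t)\le(Ct/\sqrt K)^{\beta(K+1)}$, hence $\EE d_\ell^{-2}\le C/K$.

(c) The largest norm of a row of $B$ tends to $0$ in probability (compare \cite[Proposition 3.2]{TV}). Let $a$ be column $\ell$ of $A_0$, let $A'$ be the matrix of the other columns, and let $A'^+$ be its pseudo-inverse. Applying $A_0^{-1}$ to a unit normal of the range of $A'$ shows that row $\ell$ of $B$ has norm at most $s_1/|A'^+a|$. By interlacing, $|A'^+a|\ge\sqrt m\,s_5|\Pi a|$ for a projection $\Pi$ of rank $4$ which depends only on $A'$. By Lemma \ref{proj}, $\PP(|\Pi a|\le m^{-1/3})\le Cm^{-4/3}$. So with probability tending to one, all the rows have norm at most $m^{-1/6}s_1/s_5$.

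\medskip
We now use a second moment computation in the spirit of \cite{BCG}. Let $e_k$ be the $k$-th elementary symmetric function of the $s_j^2$, and let $\Phi(y)=\sum_kk!\,e_ky^k$. We have $e_k\le\sum_{i\le\min(k,K)}\binom Kis_1^{2i}T_K^{k-i}/(k-i)!$. Hence, if $0\le yT_K\le1/2$,
\[ \Phi(y)\le\sum_{i=0}^K\binom Ki(s_1^2y)^i\,i!\,2^{i+1}. \]
By (a) and (b), $\Phi(y)$ is tight for every $y>0$.

Let $\EE'$ denote expectation given $A_0$. For any matrix $Z$,
\[ \det(\Id+BZ)=\sum_{|\mathcal I|=|\mathcal J|}\det B_{\mathcal I\mathcal J}\,\det Z_{\mathcal J\mathcal I}. \]
Distinct multilinear monomials in independent centered variables are orthogonal. So if the pairs $(Z_{ab},Z'_{ab})$ are i.i.d., centered and independent of $A_0$, then
\[ \EE'\Big[\det(\Id+BZ)\,\overline{\det(\Id+BZ')}\Big]=\Phi\big(\EE Z_{11}\overline{Z'_{11}}\big). \]
Let $B_K=U_1DU_2^*$, with $D=\mathrm{diag}(s_1,\dots,s_K)$, be the rank $K$ truncation of the singular value decomposition of $B$. Put $\psi(w)=\det(\Id+wBA_1)$ and $\psi_K(w)=\det(\Id+wB_KA_1)$. Let $w$ stay in a compact set, and put $y=|w|^2$. Then $y':=\EE|Z_{11}(w)|^2=y+O(1/m)$, uniformly in $n$. The same expansion gives
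\begin{align*}
\EE'|\phi(w)-\psi(w)|^2&=\Phi(y')-\Phi(y)\le(y'-y)\,\Phi(y'+1),\\
\EE'|\psi(w)-\psi_K(w)|^2&=\sum_kk!\,y^k\|{\wedge^k}B-{\wedge^k}B_K\|_\HS^2\le T_K\sum_{k\ge1}k!\,y^ke_{k-1}\le yT_K\,\Phi(2y).
\end{align*}
By the mean value inequality, $\phi-\psi_K$ tends to $0$ in probability, locally uniformly, when $m\to\infty$ and then $K\to\infty$.

Next, $\psi_K(w)=\det(\Id_K+wDU_2^*A_1U_1)$. By (a) and (c), the largest entry of $U_1$ tends to $0$ in probability. Lindeberg's theorem, applied given $A_0$, shows that $U_2^*A_1U_1$ converges to a $K\times K$ matrix of i.i.d.\ normalized Gaussian variables over $\FF$, independent of the limit of $D$. So each $\psi_K$ has a limit law depending only on $\FF$. By the previous approximation, these laws form a Cauchy sequence for the Prokhorov metric, and the law of $\phi$ converges to their limit.

To see that the support is unbounded, we may take $n=1$ and Gaussian entries. Then $\phi$ has the law of $\det(\Id+w\,\mathrm{diag}(s_j)G)$, with $G$ Gaussian and independent of the $s_j$. This function equals $\phi_0(w)+G_{11}s_1w\,\phi_1(w)$, where $\phi_0(0)=\phi_1(0)=1$ and $(\phi_0,\phi_1,s_1)$ is independent of $G_{11}$. Since $\EE'|\phi_i(w)|^2\le\Phi(|w|^2)$, the $\phi_i$ are tight. So for every small $r$, with probability bounded below as $m\to\infty$, we have $|G_{11}|s_1r>3$ and $|\phi_i-1|\le1/2$ on $\{|w|\le r\}$ for $i=0,1$. Rouch\'e's theorem then gives a zero in this disk.

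\paragraph{Proof of 4.}
Pass to a subsequence along which $m$ is constant. Constants may now depend on $m$. Let $\eta$ be a normalized variable with finite support which charges $0$ and $\sqrt2$. Let $\gamma$ be an independent normalized Gaussian, and set $\xi=\sqrt{1-\varepsilon^2}\,\eta+\varepsilon\gamma$. Its density is normalized and belongs to $\cC_2\subset\cC_\rho$. With probability at least $p>0$, independent of $\varepsilon$ and $n$, we have
\[ \|A_0\|\le C\varepsilon,\qquad\|A_1-\sqrt2\,\Id\|\le C\varepsilon,\qquad\|A_k\|\le C2^k\ \text{ for all }k . \]
On this event, $\|P(z)-\sqrt2z\,\Id\|\le C'(\varepsilon+|z|^2)$ for $|z|\le1/4$. For small $\varepsilon$, this is less than $|z|$ on the circle of radius $r=2C'\varepsilon$. The argument principle, along the segment from $\sqrt2z\,\Id$ to $P$, gives $m$ roots inside this circle. Hence $\PP(x_N\ge1/r)\ge p$ for all $n$.

For Gaussian entries, a root of modulus at most $2r\le1/2$ forces the smallest singular value of $A_0$ to be at most $2r\sum_{k\ge1}2^{1-k}\|A_k\|$. The probability of this event tends to $0$ with $r$, uniformly in $n$. So for small $\varepsilon$, Gaussian entries give $\PP(x_N\ge1/(2r))\le p/2$ for all $n$. The two sequences cannot have the same limit.
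\end{proof}

\section{Comments.}

The two halves of point (1) use separate hypotheses. The upper bound needs only the first condition in \eqref{hyp}. The lower bound needs only the second one and $n\to\infty$, so it stays true when $\rho<2$ and $m$ grows exponentially or faster. In that range it is the upper bound which fails for some densities. Point (3) uses only the normalization, a bounded density and finitely many moments.

Freezing the random set in Lemma \ref{key} is what allows an arbitrary size. A set built from independent coins contains more than $n+1$ nodes with exponentially small probability in $n$, and then $D_0$ is kept positive only by the noise $\delta$. The resulting error term is $o(N^2)$ when $\log m=o(n)$, but not for larger sizes.

When \eqref{cond} fails, point (2) only excludes a common rate function with a unique zero. We do not determine the large deviations of an individual density in that case.

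\end{document}
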